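# On the Recovery of Rank-Preserving Causal Effects from Instrument Sensitivity under Confounding and Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Under unmeasured confounding, an instrument $Z$ is generally associated with the outcome $Y$ given the treatment $X$. This association underlies bias amplification. We ask whether it also determines the causal effect when all data come from a sample selected by an unknown rule. We assume smooth positive distributions, an outcome that increases with a scalar disturbance, and a selection probability of the form $s(x,y)\,r(x,z)$. We show that:

1. for a treatment with $K$ levels, an instrument with at least $2K$ levels recovers unit-level effects for almost every treatment mechanism. With fewer levels recovery fails for almost every mechanism: in some truncated samples at $2K-1$ levels, and even without truncation below that;

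2. for a binary treatment and selection on $X$ and $Y$ alone, four levels with distinct propensities suffice for every probit or logit mechanism with strictly monotone confounding, and the analyst need not know the mechanism;

3. for a continuous treatment in a monotone triangular system, effects are recoverable from every window of data if and only if the density of the disturbances has no local shift symmetry. For almost every density they are given by a closed formula.

The positive results use no population data. Population averages of heterogeneous effects remain unrecoverable.

## 1 INTRODUCTION

Instrumental variables (IVs) are the standard remedy for unmeasured confounding. The remedy rests on the independence between the instrument and the unmeasured causes of the outcome. That independence is generally lost when entry into the sample depends on treatment and outcome, as it may in hospital records, registries and volunteer cohorts. Such studies face two biases, and the second disables the usual cure for the first.

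Pearl (2010) examined how instruments interact with each bias. Building on Bhattacharya and Vogt (2007) and on work later published as Wooldridge (2016), he showed that conditioning on an IV amplifies confounding bias in linear models, while it leaves pure selection bias unchanged in all models. Ding, VanderWeele and Robins (2017) extended amplification to a class of monotone non-linear models. Pearl proposed to use this *IV-sensitivity*, reflected in the dependence between $Z$ and $Y$ given $X$, as a diagnostic for confounding. He also asked whether it says anything about the size of the bias in non-linear models, and expected it to be of limited use there.

This paper shows that, for rank-preserving models and a sufficiently rich instrument, IV-sensitivity typically determines the entire unit-level effect. The odds ratios between $Z$ and $Y$ given $X$ survive a large class of selection rules, so the effect survives with them.

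Earlier methods need resources that we do without. The non-linear IV theories of Chesher (2003), Chernozhukov and Hansen (2005), Imbens and Newey (2009) and Vuong and Xu (2017) supply our models and our target, but assume a representative sample. Corrections in the tradition of Heckman (1979) model the selection process and use information on excluded units. Didelez, Kreiner and Keiding (2010) and Bareinboim and Pearl (2012) established when odds ratios survive selection, but under confounding these are not causal effects. The instrumental corrections of d'Haultfœuille (2010) and Bareinboim and Pearl (2012) require the population distribution of the instrument, and an instrument as rich as the variables that drive selection. Here a four-valued instrument can undo selection on a continuous outcome.

Closest in spirit are two papers that use population independence to reverse selection, an idea we borrow. Evans and Didelez (2015) obtain generic recovery of discrete tables from marginal independence constraints. Zhang et al. (2016) identify functional causal models under selection on the outcome, with noise independent of the cause. Our selection rule is infinite-dimensional, and our treatment is confounded.

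We first derive (Section 2) and explain (Section 3) the recovery phenomenon. Section 4 finds the number of instrument levels that a discrete treatment requires. Section 5 gives an exact criterion for continuous treatments. Section 6 describes what selection still conceals.

## 2 ANALYSIS

Consider the model of Fig. 1, in which $U$ is unobserved and $S=1$ marks the sampled units.

```
               U
             /   \
            v     v
    Z ----> X --> Y
     \      |    /
      \     v   /
       '--> S <'
```

Figure 1: An instrument $Z$, a confounder $U$ and a selection indicator $S$.

Except in Section 5, $X$ takes the values $0,\dots,K-1$ with $K\ge2$, and $Z$ takes $m$ values, each with positive probability. The confounder and all other causes of $Y$ act through a scalar disturbance $W$:

$$Y=g_X(W),\qquad Z\perp W. \tag{1}$$

Each $g_k$ is smooth (infinitely differentiable) with $g_k'>0$. The variable $W$ has a smooth positive density $f$ on an open interval, which we may rescale to $(0,1)$. The *treatment mechanism*

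$$\pi_k(z,w)=P(X=k\mid Z=z,W=w)$$

is positive and smooth in $w$, and is otherwise unrestricted. Its dependence on $w$ is the confounding. We write $\pi_k(w)\in\mathbb R^m$ for the vector with coordinates $\pi_k(z,w)$. The population density is

$$P(z,k,y)=P(z)\,\pi_k(z,w)\,f(w)/g_k'(w),\qquad w=g_k^{-1}(y). \tag{2}$$

Our target is the set of *profiles* $(g_0(w),\dots,g_{K-1}(w))$. A unit's treatment and outcome single out its profile, and hence its outcome under every other treatment.[1]

Units enter the sample with probability

$$P(S=1\mid z,x,y)=s(x,y)\,r(x,z), \tag{3}$$

where $s$ and $r$ are unknown measurable functions. We call the rule *simple* if $r=1$. To allow truncation, we take the rule to be positive on a *window* $\{(z,k,y):y\in I_k\}$ and zero elsewhere. Each $I_k$ is an open interval in the range of $g_k$, possibly the whole range.

**Definition.** A model $\tilde M$ is a *rival* of $M$ on a window if rules of the form (3) on that window, one for each model, give them the same sample distribution. It is a *simple rival* if both rules can be taken simple. The effects in $M$ are *recoverable* if, for every window and every rival on it, each profile of the rival lying in $I_0\times\dots\times I_{K-1}$ is a profile of $M$.

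When neither model is truncated, this means that their profiles coincide.[2]

**Lemma 1.** *Two models are rivals on a window in their common support if and only if*

$$\tilde P(z,x,y)=A(x,y)\,B(x,z)\,P(z,x,y) \tag{4}$$

*on that window, for smooth positive $A$ and $B$. They are simple rivals if and only if this holds with $B=1$.*

*Proof.* Equal sample distributions give (4) almost everywhere, with measurable $A$ and $B$. The odds ratios between $Z$ and $Y$ given $X$ then agree almost everywhere, and by continuity everywhere. Fixing reference values of $y$ and $z$ yields smooth $A$ and $B$. For simple rules, $\tilde P/P$ does not depend on $z$.

Conversely, take $s=A/(1+A)$, $\tilde s=1/(1+A)$, $r=B/(1+B)$ and $\tilde r=1/(1+B)$. If $B=1$, take $r=\tilde r=1$ instead. ∎

The information that survives all rules (3) is thus exactly the IV-sensitivity. The next lemma reduces recoverability to a property of the treatment mechanism.

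**Lemma 2.** *Let $\tilde M$ be a rival, let $J$ be the interval of values $t$ of its disturbance whose profiles lie in the window, and put $\psi_k=g_k^{-1}\circ\tilde g_k$ on $J$. There are smooth functions $\alpha_k>0$ and numbers $\rho_k(z)>0$ such that*

$$\sum_k\alpha_k(t)\,\rho_k(z)\,\pi_k(z,\psi_k(t))=1\qquad\text{for all } z \text{ and all } t\in J. \tag{5}$$

*For a simple rival one may take $\rho_k(z)=P(z)/\tilde P(z)$.*

*Conversely, every smooth solution of (5) on an open interval $J$, with $\alpha_k,\rho_k,\psi_k'>0$, comes from a rival whose window and outcome ranges are $I_k=g_k(\psi_k(J))$. This rival is simple if $\rho_k$ does not depend on $k$, and has $\tilde P(z)=P(z)$ if $\rho=1$.*

*Proof.* Substituting (2) in (4) and collecting factors gives

$$\tilde\pi_k(z,t)=\alpha_k(t)\,\rho_k(z)\,\pi_k(z,\psi_k(t)),\qquad \rho_k(z)=B(k,z)P(z)/\tilde P(z).$$

Summing over $k$ gives (5). Conversely, define $\tilde\pi_k$ by the first of these formulas. Put $\tilde g_k=g_k\circ\psi_k$ and $\tilde P(z)\propto P(z)/\rho_0(z)$, and choose any smooth positive density on $J$. The resulting model satisfies (4). ∎

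The rival's profile at $t$ is correct exactly when $\psi_0(t)=\dots=\psi_{K-1}(t)$. By relabeling its disturbance we may always assume $\psi_0(t)=t$.

Consider first a binary treatment and simple selection. The vectors

$$Q_k(y)=\big(P(Z=z\mid X=k,Y=y)\big)_z$$

are then the same in the sample as in the population. With $\omega_k(w)=P(X=k\mid w)$, the independence in (1) reads

$$\omega_0(w)\,Q_0(g_0(w))+\omega_1(w)\,Q_1(g_1(w))=\big(P(z)\big)_z. \tag{6}$$

The right side is unknown but constant. Differentiating in $w$ shows that every profile $(y_0,y_1)$ satisfies

$$\lambda_0Q_0(y_0)+\mu_0Q_0'(y_0)+\lambda_1Q_1(y_1)+\mu_1Q_1'(y_1)=0 \tag{7}$$

for some real $\lambda_0,\lambda_1$ and some $\mu_0,\mu_1>0$. This condition involves observable vectors only. For the two most common mechanisms it is also sufficient.

**Theorem 1.** *Let $K=2$ and $\pi_1(z,w)=F(a_z+b(w))$, where $F$ is the standard normal or logistic distribution function, $b'$ never vanishes, and $a_z$ takes at least four distinct values. Then $(y_0,y_1)$ is a profile if and only if (7) holds with $\mu_0,\mu_1>0$. Consequently no simple rival, whatever its treatment mechanism, has a false profile in its window.*

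*Proof.* Suppose (7) holds, and put $w_k=g_k^{-1}(y_k)$ and $t_k=b(w_k)$. The coordinates of $Q_k(y_k)$ are $P(z)\pi_k(z,w_k)/\omega_k(w_k)$. After division by $P(z)$, Eq. (7) becomes a linear relation among $\pi_k(w_k)$ and $\pi_k'(w_k)$ with positive coefficients on the derivatives. Since $b'$ has constant sign, every $a_z$ is a zero of

$$D(a)=\lambda_1F(a+t_1)+\mu_1F'(a+t_1)+\lambda_0[1-F(a+t_0)]-\mu_0F'(a+t_0),$$

with new coefficients that still satisfy $\mu_0,\mu_1>0$. We show that $D$ has at most three zeros if $\delta=t_1-t_0\neq0$.

In the logistic case put $\nu=e^a$ and $e_k=e^{t_k}$. Then $N(\nu)=(1+\nu e_0)^2(1+\nu e_1)^2D$ is a polynomial of degree at most four, and

$$N(-1/e_1)=-\mu_1(1-e_0/e_1)^2<0,\qquad N(-1/e_0)=\mu_0(1-e_1/e_0)^2>0.$$

So $N$ has a negative root, and at most three positive ones.

In the normal case,

$$E(a)=\frac{D'(a)}{F'(a+t_0)}=(C_1-Ca)\,e^{-\delta a}+\mu_0a+C_0,\qquad C>0.$$

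The second derivative of $E$ has a single, simple zero. Hence $E$ has at most three zeros, counted with multiplicity. At both ends of the real line $E$ tends to $+\infty$ if $\delta>0$, and to $-\infty$ if $\delta<0$. The count is therefore even, and so at most two. By Rolle's theorem $D$ has at most three zeros.

Four distinct zeros thus force $t_0=t_1$, that is, $w_0=w_1$. Finally, a simple rival has the same $Q_k$ on its window, so its profiles there satisfy (7). ∎

As an example, dichotomize the treatment in Pearl's linear model:

$$X=1\{c_3Z+c_1U+\epsilon'>0\},\qquad Y=c_0X+c_2U+\epsilon'',$$

with $U,\epsilon',\epsilon''$ normal and independent of each other and of $Z$. Given $W=c_2U+\epsilon''$, the mechanism is a probit whose slope in $w$ is proportional to $c_1c_2$. If $Z$ has four values and $c_1c_2c_3\ne0$, then (7) holds exactly when $y_1-y_0=c_0$, under any positive selection on $X$ and $Y$.

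---

[1] Under the weaker rank similarity assumptions of Chernozhukov and Hansen (2005), their Theorem 1 gives the representation (1), with $g_k$ the population quantile function of the potential outcome $Y_k$. Our results then apply unchanged, and a profile lists quantiles of equal rank.

[2] Under truncation, recoverability implies that the two models have the same profiles in the window, provided the rival has at least one there. Indeed, the rival's profiles there form an open and closed subset of those of $M$, which form a connected arc.

## 3 INTUITION

Equation (6) has a geometric meaning. As $y$ varies, $Q_0(y)$ and $Q_1(y)$ trace two curves in the simplex of distributions of $Z$. Join the two points that belong to the same unit. All the resulting chords pass through one point, the population distribution of $Z$. Viewed from that point the two curves coincide, and the lines of sight match each untreated outcome with its treated counterpart. Simple selection changes how many units are seen at each point of a curve, but does not move the curve.

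If $Z$ has three values, the curves lie in a plane. Two short arcs that overlap when viewed from one point also overlap from nearby points, so the matching is ambiguous. If $Z$ has four values, the curves lie in space. From a wrong viewpoint they may appear to cross, but they will rarely appear to coincide.

Without confounding, $Z$ is independent of $Y$ given $X$, and each curve shrinks to a point. Equation (5) then holds for *all* increasing $\psi_k$, with $\alpha=\rho=1$, and the sample says nothing about the matching. This agrees with Pearl's finding that instruments do not act on pure selection bias. The same dependence that makes an instrument dangerous as a covariate gives the curves their shape.

For $K$ treatments, (5) imposes $m$ equations on $2K-1$ unknown functions, namely $\alpha_0,\dots,\alpha_{K-1}$ and $\psi_1,\dots,\psi_{K-1}$. This suggests that false solutions disappear at $m=2K$, which we now prove.

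## 4 THE LINE BETWEEN SUFFICIENT AND INSUFFICIENT INSTRUMENTS

Mechanisms form an infinite-dimensional set, so "almost every" needs a definition. Ours follows the notion of prevalence (Hunt, Sauer and Yorke, 1992). Put $n=Km+2$. Given any mechanism $\pi$ on $(0,1)$, consider

$$\pi_k^\theta(w)=\pi_k(w)+e(w)\,T_k(w),\qquad e(w)=\prod_{j,z}\pi_j(z,w). \tag{8}$$

The $T_k$ are $\mathbb R^m$-valued polynomials of degree less than $2n$ with $\sum_kT_k=0$, and $\theta$ lists their free coefficients. Since $e\le\pi_k(z,\cdot)$, Eq. (8) defines a mechanism for all $\theta$ in a neighborhood $\Theta$ of zero. A statement holds for *almost every mechanism* if, for every $\pi$, it holds for $\pi^\theta$ at Lebesgue-almost every $\theta\in\Theta$.

**Theorem 2.** *For almost every treatment mechanism, and for all $g_k$, $f$ and $P(z)$, the following hold.*

*(a) If $m\ge2K$, the effects are recoverable.*

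*(b) If $m=2K-1$, some simple rival on some window has a false profile in that window.*

*(c) If $m\le2K-2$, some simple rival has a false profile, with no truncation and with $\tilde P(z)=P(z)$.*

*Proof of (a).* A false profile gives a solution of (5) near some $t$, with $\psi_0$ the identity and $\psi_j(t)\ne t$ for some $j$. Let $q$ be the list consisting of $t$, the numbers $\rho_k(z)$, and the first $n$ Taylor coefficients at $t$ (orders $0$ to $n-1$) of $\alpha_0,\dots,\alpha_{K-1},\psi_1,\dots,\psi_{K-1}$. Its length is

$$1+Km+(2K-1)n=2Kn-1<mn. \tag{9}$$

Let $\Omega$ be the open set of lists in which $t$ and all $\psi_k(t)$ lie in $(0,1)$, all $\rho_k(z)$ and $\alpha_k(t)$ are positive, and some $\psi_j(t)\neq t$. The first $n$ Taylor coefficients at $t$ of the $m$ functions

$$\sum_k\alpha_k(\cdot)\,\rho_k(z)\,\pi_k^\theta(z,\psi_k(\cdot))-1$$

depend only on $(\theta,q)$. They define a smooth map $\Psi:\Theta\times\Omega\to\mathbb R^{mn}$. If recovery fails for $\pi^\theta$, then $\Psi(\theta,q)=0$ for some $q\in\Omega$.

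We claim that $\partial\Psi/\partial\theta$ is onto at every point. Choose $j$ with $\psi_j(t)\ne t$. By Hermite interpolation, there is a vector polynomial $T$ of degree less than $2n$ whose first $n$ Taylor coefficients vanish at $\psi_j(t)$ and take any prescribed values at $t$. Move $\theta$ in the direction $T_0=T$, $T_j=-T$, with all other $T_k=0$. The $j$th summand contributes nothing to the change in $\Psi$. The summand $k=0$ contributes the first $n$ Taylor coefficients of $\alpha_0\,\rho_0(z)\,e\,T(z,\cdot)$ at $t$. These are arbitrary, because $\alpha_0(t)\rho_0(z)e(t)\ne0$. This proves the claim.

It follows that $\Psi^{-1}(0)$ is empty or a manifold of codimension $mn$. By (9) its dimension is smaller than that of $\Theta$. Its projection to $\Theta$ therefore has measure zero.

*Proof of (b) and (c).* Fix $t_0\in(0,1)$. The vectors $\pi_k(t_0)$ sum to the vector of ones $\mathbf 1$, and the $\pi_k'(t_0)$ sum to zero. Apart from these relations, $\theta$ varies them freely. So for almost every $\theta$, at $t_0$,

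$$\operatorname{rank}\{\pi_k\}=\min(m,K),\qquad \operatorname{rank}\{\pi_k,\pi_k'\}=\min(m,2K-1)=m.$$

Put $\Phi(\alpha,\psi)=\sum_k\alpha_k\pi_k(\psi_k)$, a map from an open subset of $\mathbb R^{2K}$ to $\mathbb R^m$. The true solution is the curve $\Gamma(t)=(1,\dots,1;t,\dots,t)$, on which $\Phi=\mathbf 1$.

Suppose $m=2K-1$. The derivative of $\Phi$ in $(\alpha,\psi_1,\dots,\psi_{K-1})$ is invertible at $\Gamma(t_0)$. By the implicit function theorem, $\Phi=c$ can be solved smoothly for these variables in terms of $\psi_0=t$ and $c$, near $(t_0,\mathbf 1)$. On a small enough neighborhood, all $\alpha_k$ and $\psi_k'$ are positive. Since $m>K$, we can choose $c$ in this neighborhood outside the span of the $\pi_k(t_0)$. The $\psi_k(t_0)$ then cannot all equal $t_0$. Lemma 2 with $\rho_k(z)=1/c_z$ gives (b).

Suppose $m\le2K-2$. Near $\Gamma(t_0)$, the set $\Phi^{-1}(\mathbf 1)$ is a manifold of dimension $2K-m$. Its tangent vectors at $\Gamma(t_0)$ whose $\psi$-components are all equal form a space of dimension

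$$1+K-\min(m,K)<2K-m.$$

Choose a tangent vector outside this space, and extend it to a smooth vector field on the manifold near $\Gamma(t_0)$. Move each point $\Gamma(t)$ along this field for time $\varepsilon\chi(t)$, where $\chi$ is a narrow bump function with $\chi(t_0)=1$.

For small $\varepsilon>0$, the new curve solves (5) with $\rho=1$, $\alpha_k>0$ and $\psi_k'>0$. Its $\psi_k(t_0)$ are not all equal. It agrees with $\Gamma$ outside the support of $\chi$, so each $\psi_k$ maps $(0,1)$ onto itself. Lemma 2 gives (c). ∎

In a representative sample, the rank conditions of Chernozhukov and Hansen (2005) call for $K$ instrument levels. Unknown selection therefore doubles the requirement. The threshold is the same for simple rules as for all rules (3), so the factor $r(x,z)$ costs no further levels.

## 5 A CONSERVATION LAW FOR CONTINUOUS TREATMENTS

We now let $Z$ have a smooth positive density on an open interval, and consider the triangular system

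$$X=h(Z,V),\qquad Y=g(X,W),\qquad Z\perp(V,W). \tag{10}$$

The pair $(V,W)$ has a smooth positive density $f$ on $(0,1)^2$. The functions $h$ and $g$ are smooth. In its second argument each has a positive derivative and maps $(0,1)$ onto $\mathbb R$. We also assume that $\partial h/\partial z$ never vanishes. Write $v(x,z)$ and $w(x,y)$ for the inverse functions, and use subscripts for partial derivatives. The population density is $P(z)f(v,w)\,v_xw_y$.

The target is the causal slope of a unit observed at $(x,y)$,

$$\gamma(x,y)=g_x(x,w(x,y))=-w_x/w_y.$$

Each unit's dose–response curve solves $dy/dx=\gamma(x,y)$. A window is now an open box in $(z,x,y)$, and rivals are other models of the form (10). The effects are *recoverable* if every rival on every window has the same $\gamma$ there. Lemma 1 and its proof apply unchanged.

The IV-sensitivity is now the local dependence function of Holland and Wang (1987),

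$$\Lambda=\frac{\partial^2}{\partial z\,\partial y}\log P(z,x,y)=G_{zy},\qquad G=\log f(v(x,z),w(x,y)).$$

By Lemma 1, all rivals share $\Lambda$ on their window.

Put $\zeta(x,z)=-v_x/v_z$. The operator $\partial_x+\zeta\partial_z+\gamma\partial_y$ annihilates $v$ and $w$, so $G_x+\zeta G_z+\gamma G_y=0$. Differentiate this in $z$ and $y$. Since $\zeta$ is free of $y$ and $\gamma$ is free of $z$, we obtain

$$\Lambda_x+(\zeta\Lambda)_z+(\gamma\Lambda)_y=0. \tag{11}$$

This is a continuity equation. As the treatment increases, the IV-sensitivity is transported like a conserved mass, and its velocity along the outcome axis is the causal effect.

To solve for the velocity, define, wherever $\Lambda\ne0$,

$$R=\frac{(\log|\Lambda|)_{zy}}{\Lambda},\qquad L=\frac{R_{zy}}{\Lambda}.$$

With $\kappa=(\log f)_{vw}$ we have $\Lambda=\kappa\,v_zw_y$. Hence $R=(\log|\kappa|)_{vw}/\kappa$ and $L=R_{vw}/\kappa$ are functions of $(v,w)$ alone.[3] Both are therefore annihilated by $\partial_x+\zeta\partial_z+\gamma\partial_y$. Eliminating $\zeta$ gives

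$$\gamma=-\frac{R_xL_z-L_xR_z}{R_yL_z-L_yR_z} \tag{12}$$

wherever the denominator is nonzero.

Call $f$ *shift-symmetric* on an open rectangle if it can be written there as

$$f(v,w)=f_1(v)\,f_2(w)\,H\big(\sigma(v)-\tau(w)\big), \tag{13}$$

with smooth positive $f_1,f_2,H$ and smooth $\sigma,\tau$ whose derivatives do not vanish. This symmetry is the only obstacle to recovery.

**Theorem 3.** *In the model (10), under selection rules (3):*

*(a) The effects are recoverable if and only if $f$ is shift-symmetric on no open rectangle.*

*(b) Fix any $f$. For Lebesgue-almost every polynomial $T(v,w)$ of degree at most seven, the model with density proportional to $fe^T$ has recoverable effects, given by (12) on a dense open set.*

*(c) Suppose that, for some $(x_0,z_0)$ in a window, $\Lambda(z_0,x_0,y)\neq0$ for all $y$ in the window. Then the errors $\tilde\gamma(x_0,\cdot)-\gamma(x_0,\cdot)$ of all rivals on that window lie in one vector space of dimension at most three.*

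*Proof.* Given a rival, fix $x=x_0$ and put $\xi(z)=\tilde\zeta-\zeta$ and $\eta(y)=\tilde\gamma-\gamma$. Subtracting the two versions of (11) gives

$$(\xi\Lambda)_z+(\eta\Lambda)_y=0. \tag{14}$$

*(a)* Suppose some rival has a false slope, so that $\eta\neq0$ on an interval of $y$. On that interval introduce a coordinate $b$ by $db=dy/\eta$. There are two cases.

If $\xi\neq0$ on some interval of $z$, introduce $a$ there by $da=dz/\xi$. Then $G_{ab}=\xi\eta\Lambda$, and (14) multiplied by $\xi\eta$ reads $(\partial_a+\partial_b)G_{ab}=0$. So $G_{ab}$ is a function of $a-b$.

If $\xi\equiv0$, then $\eta\Lambda$ is a function $c(z)$. If $c\equiv0$, take $a=z$, which gives $G_{ab}=0$. Otherwise take $da=c(z)\,dz$ on an interval where $c\ne0$, which gives $G_{ab}=1$.

In each case, integration shows that on a rectangle $G$ is the sum of a function of $a-b$, a function of $a$ and a function of $b$. The maps $z\mapsto v(x_0,z)$ and $y\mapsto w(x_0,y)$ have nonzero derivatives, so this is (13).

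Conversely, suppose (13) holds on a rectangle. Choose $(z_0,x_0,y_0)$ whose image $(v,w)$ lies in it. Let $\chi_1(x,z)$ and $\chi_2(x,y)$ be smooth functions with small compact supports, equal to one near $(x_0,z_0)$ and $(x_0,y_0)$ respectively. On these supports define $\tilde v$ and $\tilde w$ by

$$\sigma(\tilde v)=\sigma(v)+\varepsilon(x-x_0)\chi_1,\qquad \tau(\tilde w)=\tau(w)+\varepsilon(x-x_0)\chi_2,$$

and elsewhere put $\tilde v=v$ and $\tilde w=w$. For small $\varepsilon$ the changes are compactly supported and small in $C^1$. Thus $\tilde v$ and $\tilde w$, with the same $f$ and $P(z)$, define a model (10).

On a box where $\chi_1=\chi_2=1$, the argument of $H$ is unchanged. The ratio of the two population densities there is

$$\frac{f_1(\tilde v)\,\tilde v_x}{f_1(v)\,v_x}\cdot\frac{f_2(\tilde w)\,\tilde w_y}{f_2(w)\,w_y},$$

which has the form (4). The new model is therefore a rival on this box, and its slope is $\tilde\gamma=\gamma-\varepsilon/(\tau'(w)w_y)\ne\gamma$.

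*(b)* The denominator of (12) equals $-v_zw_y\Delta$, where $\Delta=\partial(R,L)/\partial(v,w)$. At a fixed point, $\Delta$ times a sufficiently high power of $\kappa$ is a polynomial in the derivatives of $\log f$ of order at most seven.

This polynomial is not zero. In coordinates centered at the point, take $\log\kappa=v^2w/2+v^2w^3/12$. Then $R=v+vw^2/2$ up to terms of order four, and $L=w$ up to terms of order two, so $\Delta=1$ at the point.

The coefficients of $T$ vary these derivatives freely. Hence, for almost every $T$, both $\kappa$ and $\Delta$ are nonzero at all rational points, and so on a dense open set. The map $(z,x,y)\mapsto(v,w)$ is open, so (12) applies on a dense open set. A rival has the same $\Lambda$ and also obeys (12). Its slope agrees with $\gamma$ on a dense subset of the window, and by continuity on all of it.

*(c)* Set $z=z_0$ in (14) and integrate in $y$:

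$$\eta\Lambda=C-\xi'(z_0)\int\Lambda\,dy-\xi(z_0)\int\Lambda_z\,dy.$$

So $\eta$ is a linear combination of three functions that do not depend on the rival. ∎

The criterion in (a) involves neither structural equation. Independent disturbances satisfy (13), and so do jointly normal ones, after rescaling to $(0,1)^2$. The unconfounded model and the linear normal model, on which much intuition about selection rests, are thus both exceptional. Part (c) shows that even in exceptional models, nonvanishing sensitivity reduces an unknown function to at most three unknown numbers at each treatment level.

---

[3] Up to a constant, $R$ is the curvature of the Lorentzian metric $\Lambda\,dz\,dy$. Kim and McCann (2010) attach such a metric to a cost function in optimal transport. Matching surfaces through curvature invariants is classical, and (14) is Killing's equation for this metric.

## 6 WHAT SELECTION STILL CONCEALS

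We return to discrete treatments and record three limits.

First, the distribution of $W$ is lost. By (2), replacing $f$ with another density multiplies $P(z,x,y)$ by a function of $(x,y)$, and so produces a simple rival. Recovered profiles give each sampled unit's effect, and they give the population effect when it is constant. They do not give the population average of an effect that varies.

Second, some restriction like (3) is necessary. Suppose all treatments have the same outcome range. The density $P(z)P(y)P(x\mid z,y)$ belongs to a model with $Y=W$, in which treatment has no effect. Its ratio to $P(z,x,y)$ depends on $(z,y)$ only. If selection could depend arbitrarily on $(Z,Y)$, the construction in Lemma 1 would make this null model a rival.

Third, Theorem 2(a) has exceptions. For a binary treatment we can describe the failures exactly, for any $m$, in a setting that fits a randomized instrument: $P(z)$ is known, and selection is simple and does not truncate. Call a simple rival *full* if it has the same $P(z)$ and the same outcome ranges as $M$, and its window is the entire support.

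Write $\pi=\pi_1$. Let $\bar\pi(w)$ be the mean of the coordinates of $\pi(w)$, and let $\pi^\circ=\pi-\bar\pi\mathbf 1$.

**Theorem 4.** *Let $K=2$. Assume that $\pi^\circ(w)\neq0$ for all $w\in(0,1)$, and that $d(w)=\pi^\circ(w)/|\pi^\circ(w)|$ has a limit as $w\downarrow0$. Then all full rivals have the same profiles as $M$ if and only if there is no open interval of $w$ on which*

$$P(X=1\mid z,w)=a(w)+b(w)\,c(z). \tag{15}$$

*Proof.* By Lemma 2, full rivals correspond to increasing diffeomorphisms $\psi$ of $(0,1)$ and smooth $\alpha_0,\alpha_1>0$ with

$$\alpha_0(t)\,[\mathbf 1-\pi(t)]+\alpha_1(t)\,\pi(\psi(t))=\mathbf 1. \tag{16}$$

Subtracting coordinate means gives $\alpha_1\pi^\circ(\psi(t))=\alpha_0\pi^\circ(t)$, so $d\circ\psi=d$. Conversely, if $d\circ\psi=d$, the weights $\alpha_0=|\pi^\circ(\psi(t))|$ and $\alpha_1=|\pi^\circ(t)|$ make the left side of (16) a positive multiple of $\mathbf 1$, and rescaling them gives (16). Note also that (15) holds on an interval exactly when $d$ is constant there.

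If $d$ is constant on an interval, any $\psi$ that moves only points of that interval satisfies $d\circ\psi=d$. This gives false profiles.

Now suppose $d\circ\psi=d$ and $\psi$ is not the identity. Let $(l,l')$ be a component of $\{t:\psi(t)\neq t\}$. The iterates of either $\psi$ or $\psi^{-1}$ carry every point of this interval toward $l$, and converge to $l$. Since $d$ is constant along these orbits, $d(t)=\lim_{w\downarrow l}d(w)$ throughout $(l,l')$. ∎

The class (15) contains all unconfounded mechanisms and all mechanisms with a binary instrument. It also contains the additive and multiplicative mechanisms for which Ding et al. (2017) proved amplification. Amplification alone therefore does not guarantee recovery. The confounder must also change the relative spacing of the propensities across instrument levels.

## 7 CONCLUSIONS

We have determined when the association between instrument and outcome, given treatment, identifies causal effects in smooth rank-preserving models. For a $K$-level treatment it does so generically once the instrument has $2K$ levels, and no smaller number works on every window. For a continuous treatment in a triangular system it does so on every window exactly when the disturbances have no local shift symmetry. In both cases the effects withstand unmeasured confounding together with unknown selection of the form (3).

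Two practical points follow. An instrument that is rightly excluded from an adjustment set should be kept in the data, since its residual association with the outcome may be the only causal information that selection leaves intact. And when selection is a concern, instruments should not be dichotomized. Four distinct intensities of encouragement can identify an effect that two cannot.

These are identification results. Conditions (7) and (12) involve derivatives of densities, of high order in the second case, and we have not studied how accurately they can be estimated from finite samples.
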